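# Computing on Secret Shares without Re-Randomization: Leakage over Large Fields and a Sharp Threshold for Maps Smooth at Infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretically private federated learning evaluates polynomials on secret shares. The results encode the desired output, but their encoding polynomial need not be uniformly random. Protocols therefore re-randomize the results before the federator decodes them. We ask what the federator learns if this step is omitted.

For every polynomial map over $\mathbb F_p$ and uniform inputs, we determine the leakage of Lagrange coded computing up to a number of bits independent of $p$. For Shamir sharing, a non-colluding federator and maps that are smooth at infinity, we prove a sharp threshold as $p$ grows. Let $n$ be the number of inputs and $K$ the sum of the degrees of the outputs. If $n>K$, the results are within distance $O(p^{-1/2})$ of re-randomized ones. This holds for almost all inputs at every sharing degree, and for every input with a regular output value once the sharing degree is large. If $n=K$, only $O(1)$ bits leak. If $n<K$ and the sharing degree is large, the results determine almost every input up to $O(1)$ candidates. We also give explicit bounds in high dimension. Finally, we show that the aggregation schemes BREA and ByITFL (without partitioning) need no re-randomization on non-degenerate updates, if the users follow the protocol and do not collude with the federator.

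## 1 Introduction

In federated learning, a federator combines model updates computed by many users on private data. To defend against Byzantine users, it needs non-linear statistics of the updates, such as norms, distances or trust scores. These can be computed privately with Shamir sharing [Sha79] or Lagrange coded computing (LCC) [YLR+19]. The input $s$ is hidden in a random polynomial $u(z)$ of degree $T$ with $u(0)=s$. Each user applies a polynomial map $f$ to one evaluation of $u$. The federator interpolates $f(u(z))$ and reads off $f(s)$.

The federator thereby learns all coefficients of $f(u(z))$. Since the work of Ben-Or, Goldwasser and Wigderson [BGW88], the standard remedy has been to re-randomize the non-constant ones. The thesis introducing ByITFL and LoByITFL [Thesis] is shaped by this step. It attributes a privacy leak to BREA [SGA21] for omitting it. In ByITFL the step dominates the communication, and LoByITFL uses a trusted party to avoid it. It is therefore natural to ask what the extra coefficients reveal.

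We answer this question over large prime fields. Theorem 1 gives the leakage on uniform inputs, up to $O(1)$ bits, for every polynomial map. It covers partitioned inputs and users who collude with the federator.

Our main result, Theorem 2, concerns Shamir sharing and a federator who holds no shares. It applies to every map whose leading forms define a smooth complete intersection, a condition met by almost all maps. With $n$ inputs and output degrees summing to $K$, there are three regimes.

| Regime | Every $T\ge1$, uniform input | Large $T$ |
|---|---|---|
| $n>K$ | leakage tends to $0$ as $p$ grows | every input with a regular output value is hidden |
| $n=K$ | $O(1)$ bits leak | $O(1)$ bits leak |
| $n<K$ | at least $\log p-O(1)$ bits leak | almost every input is determined up to $O(1)$ candidates |

Below the threshold, raising the sharing degree to resist more colluders eventually exposes the whole input to the federator. Above it, the randomness already in the shares suffices. The main idea for $n>K$ is that a single well-behaved polynomial curve inside the fibre $f^{-1}(f(s))$ forces the federator's entire view to be nearly uniform.

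The constants in these theorems depend on $n$, the degrees and $T$, and are not explicit. Theorem 3 gives an explicit bound when the dimension is large compared with $KT$. Section 5 treats BREA and ByITFL directly, for protocol-following users, a non-colluding federator and non-degenerate updates.

## 2 Related Work

### 2.1 Re-Randomization in Secure Aggregation and Multi-Party Computation

The observation that a product of sharing polynomials is not uniform is from [BGW88], and [GRR98] simplified the remedy. BREA opens products without it. ByzSecAgg [JMC23] adds masking polynomials. ByITFL [Thesis, XHEB24, XHEB25] sub-shares the results, and LoByITFL [XEHB24] uses Beaver triples. Such remedies protect all inputs perfectly, at the price of additional shares or interaction.

The closest work is [CH25], which studies perfect privacy without re-randomization under the name context hiding, starting from monomials. It shows, for example, that $x_1\cdots x_d$ with $d\ge2$ is not context hiding on its full domain. We quantify the leakage for all polynomial maps and locate the threshold for those that are smooth at infinity.

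### 2.2 Polynomial Curves and Equidistribution

Polynomials of high rank are equidistributed [Bir62, GT09], and Theorem 3 is in this tradition. The function-field circle method counts polynomial solutions of equations such as $f(u(z))=0$. For arbitrary smooth forms, [BV17] needs exponentially many variables in the degree, while [Saw24] does much better for diagonal forms. Privacy requires control of $f(u(z))=P(z)$ only for most $P$, which lets us reach the exact bound $n>K$.

Several of our tools are adapted from algebraic geometry. Lemma 1 is a division lemma of de Rham–Saito type [Sai76]. Lemma 2 follows the Grauert–Mülich argument, which was extended to rational curves in [PRT20]. Free curves and their deformations are standard [Kol96]. Starr [Sta06] proved dominance results, related to Lemma 4, for linear sections of smooth hypersurfaces.

## 3 System Model and Preliminaries

We write $(x)_+=\max(x,0)$. The space of polynomials in $z$ of degree at most $E$ is $\mathcal P_E$. Distances between distributions are in total variation.

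Let $f=(f_1,\dots,f_m)$ be a polynomial map in $n$ variables with degrees $k_1,\dots,k_m$, and let $K=\sum_jk_j$. Its $m\times n$ Jacobian is $J$. The leading forms of the $f_j$ make up $f^\infty$, with Jacobian $J^\infty$. A point $x$ is *regular* if $J(x)$ has rank $m$. A value is *regular* if all its preimages over the algebraic closure are regular.

We call $f$ *smooth at infinity* if $m<n$, all $k_j\ge2$, and $J^\infty$ has rank $m$ at every nonzero zero of $f^\infty$ over the algebraic closure. An example is $\sum_ix_i^k$ with $n,k\ge2$ and $p\nmid k$. All its nonzero values are regular.

### 3.1 System Model

There are $M$ inputs $s_1,\dots,s_M\in\mathbb F_p^n$, whose coordinates may belong to different users. Let $T\ge1$ and $D=M+T-1$. Fix distinct field elements $\beta_1,\dots,\beta_M,\alpha_1,\dots,\alpha_N$. The encoding $u\in\mathcal P_D^n$ is uniform subject to $u(\beta_l)=s_l$ for all $l$. User $i$ holds $u(\alpha_i)$ and sends $f(u(\alpha_i))$ to the federator.

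We assume $N>D\max_jk_j$, so that these messages are equivalent to
$$P(z)=f(u(z)).$$
Shamir sharing is the case $M=1$, $\beta_1=0$.

Implied constants depend only on $n$, the $k_j$, $M$ and $T$. They do not depend on $p$ or on the coefficients of $f$. In proving an $O(\cdot)$ statement we may therefore assume that $p$ is large.

### 3.2 Preliminaries

#### 3.2.1 Minimal Indices

Let $A(z)$ be an $m\times n$ polynomial matrix of rank $\rho$ over a field. A *syzygy* is a polynomial vector $\delta$ with $A\delta=0$. By [For75], there are syzygies $b_1,\dots,b_{n-\rho}$ of degrees $a_1\le\dots\le a_{n-\rho}$, the *minimal indices*, with two properties.

1. The syzygies of degree at most $E$ are uniquely of the form $\sum_ig_ib_i$ with $\deg g_i\le E-a_i$. They form a space of dimension $\sigma(E)=\sum_i(E+1-a_i)_+$.
2. For each $q$, the coordinates of $b_1\wedge\dots\wedge b_q$ are coprime and have maximum degree $a_1+\dots+a_q$.

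Call $A$ *full with row degrees $d_j$* if row $j$ has degree $d_j$, the matrix of leading row coefficients has rank $m$, and $A(z)$ has rank $m$ at every $z$ in the algebraic closure. The maximal minors of such a matrix are coprime. They are thus proportional, up to signs, to the coordinates of $b_1\wedge\dots\wedge b_{n-m}$. Comparing degrees and then counting dimensions gives
$$\sum_ia_i=\sum_jd_j,\qquad A\,\mathcal P_E^n=\bigoplus_j\mathcal P_{E+d_j}\ \text{ whenever all }a_i\le E+1.\tag{3.1}$$

The *indices of $f$* are the minimal indices of $J(u(z))$, where the coefficients of $u\in\mathcal P_D^n$ are indeterminates.

#### 3.2.2 Counting over Large Fields

We use four standard facts. The numbers of variables and equations and their degrees are bounded throughout.

**(F1) Transfer.** Conditions on ranks, dimensions and geometric irreducibility are constructible in the coefficients, over $\mathbb Z$ [EGA, §9]. A first-order statement about such conditions that holds over $\mathbb C$ holds over $\overline{\mathbb F}_p$ for all large $p$. The non-dense members of a constructible family lie in hypersurfaces of bounded degree, so they contain an $O(1/p)$ fraction of the $\mathbb F_p$-points.

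**(F2) Lang–Weil [LW54].** A geometrically irreducible variety of dimension $e$ over $\mathbb F_p$ has $p^e(1+O(p^{-1/2}))$ points.

**(F3) Entropy (cf. [DGW09]).** If the differential of a polynomial map $G$ has generic rank $\rho$ and $U$ is uniform, then $H(G(U))=\rho\log p+O(1)$.

Indeed, for large $p$ the image has dimension $\rho$, hence $O(p^\rho)$ points. Conversely, a nonzero $\rho\times\rho$ minor vanishes with probability $O(1/p)$. Off its zero set, Bézout's theorem gives each value probability $O(p^{-\rho})$.

**(F4) Character sums [Del74].** Let $Q$ have degree $k<p$ in $c$ variables and a nonsingular leading form. Then $|\mathbb E\,e^{2\pi iQ/p}|\le((k-1)/\sqrt p)^c$. Restricting to parallel lines gives the bound $(k-1)/\sqrt p$ for every non-constant $Q$ of degree $k<p$.

By Parseval's identity, a distribution on a vector space $Y$ whose nontrivial Fourier coefficients are at most $\varepsilon$ is within $\frac12|Y|^{1/2}\varepsilon$ of uniform.

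### 3.3 Threat Model and Privacy Goals

The users follow the protocol. The federator is computationally unbounded. Its view $V$ consists of $P$ and the shares of $t\le T$ colluding users. For uniform inputs $S=(s_1,\dots,s_M)$ with outputs $f(S)$, the *leakage* is
$$\mathcal L=I(S;V\mid f(S)).$$

For $M=1$ and $t=0$ we also use a per-input measure. Let $\Delta(s)$ be the distance between $P$ and a uniform element of $\bigoplus_j\mathcal P_{k_jT}$ with constant term $f(s)$. The latter is what re-randomization produces. Two inputs with the same output give views within distance $\Delta(s)+\Delta(s')$.

## 4 Main Result

We first express the leakage through the indices of $f$. We then prove the threshold, and finally give an explicit bound.

### 4.1 Leakage of an Arbitrary Polynomial Map

**Theorem 1.** *For every polynomial map $f$ with indices $a_i$,*
$$\mathcal L=\ell\log p+O(1),\qquad \ell=\sum_i\min\{M,(a_i-T+t)_+\}.$$

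*Proof of Theorem 1.* The outputs are a function of $S$ and also of $V$. Hence
$$\mathcal L=H(S)-H(f(S))+H(V)-H(S,V).$$
All four variables are polynomial functions of the uniform vector $u$, so (F3) applies. Let $\rho$ be the generic rank of $J$. The first two terms contribute $M(n-\rho)\log p$.

The kernel of the differential of $V$ consists of the syzygies in $\mathcal P_D^n$ vanishing at $t$ given points. Its dimension is $\sigma(D-t)$. For $(S,V)$ there are $M$ further zeros, and the dimension is $\sigma(D-t-M)$. The coefficient of $\log p$ is therefore
$$\sum_{i=1}^{n-\rho}\big[M-(M+T-t-a_i)_++(T-t-a_i)_+\big]=\ell.\qquad\square$$

### 4.2 The Threshold

**Theorem 2.** *Let $f$ be smooth at infinity, $M=1$ and $t=0$.*

1. *Suppose $n>K$. For every $T\ge1$, all but an $O(1/p)$ fraction of inputs satisfy $\Delta(s)=O(p^{-1/2})$, and $\mathcal L=O(p^{-1/2}\log p)$. Moreover, there is $T_0=T_0(n,k_1,\dots,k_m)$ such that for $T\ge T_0$ the bound $\Delta(s)=O(p^{-1/2})$ holds for every $s$ for which $f(s)$ is a regular value.*
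2. *Suppose $n=K$. Then $\mathcal L=O(1)$ for every $T\ge1$.*
3. *Suppose $n<K$. Then $\mathcal L\ge\log p-O(1)$ for every $T\ge1$. If $T\ge n^2/2$, then $P$ determines a list of size $O(1)$ that contains a uniform input with probability $1-O(1/p)$.*

The worst-case statement needs both kinds of restriction. If $s$ is not regular, the linear coefficient of $P$ lies in a proper subspace. If $f=\sum_ix_i^k$, $s=(1,0,\dots,0)$ and $T\le k-2$, the coefficients of $z,\dots,z^{k-1}$ depend on only $T$ random field elements. In both cases $\Delta(s)\ge1-1/p$.

The proof has four steps.

- **A.** The indices of $f$ are nearly equal.
- **B.** One free curve through $s$ makes the general fibre of $u\mapsto P$ irreducible.
- **C.** If $n>K$, a general input lies on a free curve of every degree.
- **D.** If $n>K$, every input with a regular value lies on a free curve of every large degree.

### 4.3 Theoretical Analysis of the Threshold

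In Lemmas 1–5 the field is $\mathbb C$ and $f$ is smooth at infinity.

#### A. The Indices Have No Gaps

Let $C^\infty$ be the cone on which $J^\infty$ has rank below $m$. It meets $\{f^\infty=0\}$ only at the origin, so $f^\infty$ is a finite map on it. By Sard's theorem, $\dim C^\infty\le m-1$.

The non-regular points of $f$ also form a set of dimension at most $m-1$, because their directions at infinity lie in $C^\infty$. Both sets have codimension at least $n-m+1\ge2$.

**Lemma 1.** *Let $1\le q\le n-m$. A nonzero polynomial $(n-q)$-form $\omega$ with $df_j\wedge\omega=0$ for all $j$ has a coefficient of degree at least $K-m$.*

*Proof.* Taking leading parts, we may assume that $f=f^\infty$ and that $\omega$ is homogeneous. On $U=\mathbb C^n\setminus C^\infty$, the $df_j$ span a trivial subbundle $\mathcal O^m\subset\mathcal O^n$, with quotient $\mathcal Q$. Put $a=n-m-q$. On $U$ we have $\omega=df_1\wedge\dots\wedge df_m\wedge\eta$ for a section $\eta$ of $\Lambda^a\mathcal Q$. Consider the Koszul resolution by trivial bundles
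$$0\to \mathrm{Sym}^a\mathcal O^m\to\dots\to\mathcal O^m\otimes\Lambda^{a-1}\mathcal O^n\to\Lambda^a\mathcal O^n\to\Lambda^a\mathcal Q\to0.$$
The codimension bound gives $H^0(U,\mathcal O)=\mathbb C[x]$ and $H^i(U,\mathcal O)=0$ for $1\le i\le n-m-1$. Since $a\le n-m-1$, the section $\eta$ lifts to a polynomial form. The coefficients of $df_1\wedge\dots\wedge df_m$ are homogeneous of degree $K-m$, which proves the claim. $\square$

**Lemma 2.** *For every $D\ge1$, the indices satisfy $\sum_ia_i=(K-m)D$ and $a_{i+1}\le a_i+1$. Consequently,*
$$\Big|a_i-\frac{(K-m)D}{n-m}\Big|\le\frac{n-m-1}{2}.\tag{4.1}$$

*Proof.* The map $(z,u)\mapsto(z,u(z))$ is an affine bundle over $\mathbb C^{1+n}$. Hence the graph of a generic $u$ avoids any given algebraic subset of codimension two. In particular, $J(u)$ is full with row degrees $(k_j-1)D$, and (3.1) gives the sum.

Suppose $a_{q+1}\ge a_q+2$ for some $q$. Write $u=\sum_iu_iz^i$, and let $\mathbb K$ be the field generated by the coordinates $u_{i,l}$. Let $W\subset\mathbb K(z)^n$ be the span of $b_1,\dots,b_q$. The derivations
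$$\frac{\partial}{\partial u_{i+1,l}}-z\frac{\partial}{\partial u_{i,l}},\qquad 0\le i<D,\quad 1\le l\le n,$$
annihilate $z$ and $x=u(z)$. They therefore send a syzygy of degree at most $a_q$ to a syzygy of degree at most $a_q+1$. By the assumed gap, that syzygy lies in $W$.

So the derivations preserve $W$. They then annihilate its reduced echelon basis, since a derivative of a basis vector lies in $W$ and vanishes in every pivot position. These $Dn$ derivations span all derivations of the purely transcendental extension $\mathbb K(z)/\mathbb C(z,x)$. Hence $W$ is defined over $\mathbb C(z,x)$.

Let $\Omega(z,x)$ be a generator of $\Lambda^qW$ with coprime polynomial coordinates. Its contraction with each $df_j$ vanishes. Identify $q$-vectors with $(n-q)$-forms and apply Lemma 1 to the coefficients of the powers of $z$. This shows $\deg_x\Omega\ge K-m$.

Thus $\Omega(z,u(z))$ has degree at least $(K-m)D$ in $z$. Its coordinates remain coprime in $\mathbb K[z]$, because the graph of $u$ avoids their common zeros. Therefore $a_1+\dots+a_q\ge(K-m)D$. This contradicts the value of the full sum, as $a_{q+1}\ge2$. The bound (4.1) follows by averaging $|a_i-a_j|\le|i-j|$ over $j$. $\square$

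#### B. One Free Curve Suffices

From now on $D=T$. For fixed $s$, write $u=s+\sum_{i=1}^Tr_iz^i$. Let $\Phi_s:\mathbb C^{nT}\to\mathbb C^{KT}$ send $r$ to the non-constant coefficients of $f(u)$.

We call such a $u$ a *free curve through $s$* if $\Phi_s(r)=0$ and $d\Phi_s$ is surjective at $r$. Equivalently,
$$f(u(z))\equiv f(s)\qquad\text{and}\qquad J(u)\,(z\mathcal P_{T-1})^n=\bigoplus_jz\mathcal P_{k_jT-1}.$$

**Lemma 3.** *If there is a free curve through $s$, then the general fibre of $\Phi_s$ is irreducible of dimension $(n-K)T$.*

*Proof.* The map $\Phi_s$ is dominant, so the coordinate ring $R$ of its target embeds in $\mathbb C[r]$. It suffices to show that the fraction field of $R$ is algebraically closed in $\mathbb C(r)$.

Give weight $i$ to $r_i$ and to the coefficients of $z^i$ in $P$. This grading comes from rescaling $z$, and it makes $R$ a graded subring of $\mathbb C[r]$. An algebraic element becomes integral over $R$ after multiplication by a nonzero element of $R$. It then lies in $\mathbb C[r]$. The integral closure of $R$ in $\mathbb C[r]$ is graded, so we only need to show that a homogeneous integral element $h$ lies in $R$.

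Let $h$ have weight $w$. Its minimal polynomial $Q\in R[X]$ is monic and weighted homogeneous. At the free curve, the implicit function theorem gives a local section $\psi$ of $\Phi_s$ near the origin of the target. The power series $\eta=h\circ\psi$ is a root of $Q$. By homogeneity, so is $\tau^{-w}\eta(\tau\cdot P)$ for every $\tau\ne0$, where $\tau$ acts through the weights.

Since $Q$ has finitely many roots in the power series ring, $\eta$ is homogeneous of weight $w$. All weights are positive, so $\eta$ is a polynomial. The irreducible polynomial $Q$ thus has a root in $R$, and $h\in R$. $\square$

#### C. General Inputs

The identity $f(s+zv)\equiv f(s)$ amounts to $K$ homogeneous equations in $v$, which include $f^\infty(v)=0$. If $n>K$, it has a nonzero solution for every $s$. We consider the property
$$J(s+zv)\,\mathbb C^n=\bigoplus_j\mathcal P_{k_j-1}.\tag{4.2}$$
Whenever (4.2) holds, $d\Phi_s$ is surjective at $u=s+z^Tv$, for every $T$. Indeed, its image contains all sums $\sum_{i=1}^Tz^ig_i(z^T)$ with $g_i\in\bigoplus_j\mathcal P_{k_j-1}$.

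**Lemma 4.** *For general $s$, every $v\neq0$ with $f(s+zv)\equiv f(s)$ satisfies (4.2). If $n=K$, then (4.2) holds for general $(s,v)$.*

*Proof.* Partition the variety of pairs $(s,v)$ with $f(s+zv)\equiv f(s)$ into finitely many smooth pieces. Apply Sard's theorem to their projections onto $s$. For general $s$ and every such $v$, each direction $s'$ then lifts to a tangent vector $(s',v')$. Differentiating the identity gives
$$J(s+zv)(s'+zv')=J(s)s'.$$
Taking $s'\in\ker J(s)$ yields $n-m$ independent syzygies of degree at most one.

For general $s$ the value $f(s)$ is regular. Also, $J^\infty(v)$ has rank $m$. So $J(s+zv)$ is full with row degrees $k_j-1$, and all its minimal indices are at most one. Now (3.1) with $E=0$ gives (4.2).

In this situation $v$ itself lies in the kernel of the map in (4.2), which forces $n>K$. Hence if $n=K$ and $s$ is general, the $K$ homogeneous equations have only the zero solution. They define a finite map $\mathbb C^n\to\mathbb C^n$. Its differential is invertible at a general $v$, which is (4.2). $\square$

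#### D. All Inputs with a Regular Value

A line through a special input need not be free. We attach to it a flexible curve at infinity and deform the result back into the fibre.

**Lemma 5.** *Let $n>K$. There is $T_0$, depending only on $n$ and the $k_j$, such that for all $T\ge T_0$ there is a free curve through every $s$ for which $f(s)$ is a regular value.*

*Proof.* Translate so that $s=0$ and $f(s)=0$. Choose $v\ne0$ with $f(zv)\equiv0$.

*(A curve at infinity.)* The variety $X=\{f^\infty=0\}\subset\mathbb P^{n-1}$ is a smooth complete intersection of positive dimension. It is Fano because $K<n$. By the theorems of Campana and Kollár–Miyaoka–Mori [Kol96, IV.3.9, V.2.13], there is a map $c:\mathbb P^1\to X$ through $[v]$ with $c^*T_X$ ample. Represent it by a nowhere vanishing vector $c(z)$ of degree $\gamma$ with $c(0)=v$.

The matrix $J^\infty(c)$ is full. We claim that its minimal indices $a_i'$ are at most $\gamma-1$. The bundle $\mathcal E=\bigoplus_i\mathcal O(\gamma-a'_i)$ of syzygies satisfies $\mathcal E/\mathcal Oc\cong c^*T_X$. Suppose it had a line bundle quotient of degree at most zero. That quotient kills all sections of $\mathcal E(-1)$, including the two partial derivatives of the homogenization of $c$. By Euler's identity it kills $c$. It is then a quotient of the ample bundle $c^*T_X$, which is impossible.

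The pairs $(f^\infty,v)$ admitting such a curve of degree at most $\gamma$ form an increasing sequence of constructible sets. Their union is the whole constructible parameter set. Since $\mathbb C$ is uncountable, one of them is the whole set. So $\gamma$ can be bounded in terms of $n$ and the $k_j$.

Put $e=2(K-m)$. Every $T\ge\gamma+2e\gamma^2$ can be written as $T=b+\gamma\theta$ with $1\le b\le\gamma$ and $\theta\ge2eb$. Choose a monic $Z(z)$ of degree $b$ with $Z(0)=0$, and a multiple $\varphi$ of $Z^{2e}$ of degree $\theta$. Define
$$x_0=Z\,c(\varphi)=Zv+Z^{2e}\delta_0,\qquad\delta_0\in\mathcal P_{T-2eb}^n.$$
Then $f^\infty(x_0)=0$. The matrix $J^\infty(c(\varphi))$ is full with row degrees $(k_j-1)(T-b)$. Its minimal indices are at most $(\gamma-1)\theta\le T-2eb$. By (3.1),
$$J^\infty(c(\varphi))\,\mathcal P_{T-2eb}^n=\bigoplus_j\mathcal P_{k_jT-(2e+k_j-1)b}.\tag{4.3}$$

*(A family of equations.)* Let $f_j^\tau(x)=\tau^{k_j}f_j(x/\tau)$, so that $f^0=f^\infty$ and $f^\tau(yv)\equiv0$. Let $G(\tau,y)$ be the Jacobian of $f^\tau$ at $yv$. It has rank $m$ whenever $(\tau,y)\ne(0,0)$. For $\tau\ne0$ this holds because $0$ is a regular value, and for $\tau=0$ by smoothness at infinity.

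The maximal minors of $G$ are thus binary forms of degree $K-m$ without a common zero. They generate all forms of degree $e$. By Cramer's rule there is a polynomial matrix $B(\tau,y)$ with $GB=y^eI_m$.

For $g\in\mathcal P_{eb-1}^m$ and $\delta\in\mathcal P_{T-2eb}^n$, set
$$x=Zv+Z^e\big[B(\tau,Z)g\bmod Z^e\big]+Z^{2e}\delta,\qquad\Gamma(\tau;g,\delta)=f^\tau(x).$$
Taylor expansion at $Zv$ shows that $\Gamma$ takes values in the space $Y$ of multiples of $Z^{2e}$ in $\bigoplus_j\mathcal P_{k_jT}$. Also, $\Gamma(0;0,\delta_0)=0$.

*(Surjectivity.)* We show that the differential of $\Gamma$ in $(g,\delta)$ at this point maps onto $Y$. Let $P\in Y$. Since $x_0\equiv Zv$ modulo $Z^{2e}$, we have $J^\infty(x_0)B(0,Z)=Z^eA$ with $A\equiv I_m$ modulo $Z$. Choose a polynomial vector $\tilde g$ with
$$Z^{2e}A\tilde g\equiv P\pmod{Z^{2e+K}},$$
and put $g=\tilde g\bmod Z^e$.

Row $j$ of $J^\infty(x_0)$ is $Z^{k_j-1}$ times row $j$ of $J^\infty(c(\varphi))$. Hence the image of $(g,0)$ differs from $P$, in row $j$, by a multiple of $Z^{2e+k_j-1}$. By (4.3), a suitable $\delta$ removes this difference.

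*(Deformation.)* By the implicit function theorem, for small $\tau\ne0$ there is a zero of $\Gamma$ at which this differential is still surjective. Put $u=x/\tau$. Then $u(0)=0$, $f(u)\equiv0$, and the image of $d\Phi_s$ contains $Y$.

Finally, $J(u)$ has rank $m$ at the roots of $Z$, so it has a right inverse modulo $Z^{2e}$. Any $P$ with $P(0)=0$ is therefore congruent to $J(u)\delta$ for some $\delta$ of degree below $2eb\le T$ with $\delta(0)=0$. So $d\Phi_s$ is also surjective modulo $Y$, and $u$ is free. $\square$

*Proof of Theorem 2.* By (F1), the conclusions of Lemmas 2–5 hold over $\overline{\mathbb F}_p$ for each fixed $T$ and all large $p$.

*(Case $n>K$.)* Suppose there is a free curve through $s$. By Lemma 3 and (F1), all but an $O(1/p)$ fraction of the $p^{KT}$ fibres of $\Phi_s$ are geometrically irreducible of dimension $(n-K)T$. By (F2), each such value has probability $p^{-KT}(1+O(p^{-1/2}))$. Hence $\Delta(s)=O(p^{-1/2})$.

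Lemma 4 supplies the free curve $s+z^Tv$ for all but an $O(1/p)$ fraction of inputs. Lemma 5 supplies one for every input with a regular value when $T\ge T_0$. For uniform inputs, $(S,P)$ is thus within $O(p^{-1/2})$ of a pair with zero leakage. The alphabets have size $p^{O(1)}$, so continuity of entropy gives the bound on $\mathcal L$.

*(Case $n=K$.)* By Lemma 4, $d\Phi_s$ is bijective at some $u$, hence at the generic $u$. So $\sigma(T-1)=0$, and all indices are at least $T$. Their sum is $(n-m)T$, so they all equal $T$. Theorem 1 gives $\ell=0$.

*(Case $n<K$.)* The average index is at least $T+T/(n-m)$. Some index therefore exceeds $T$, and $\ell\ge1$.

If $T\ge n^2/2$, then (4.1) shows that all indices exceed $T$. The differential of $u\mapsto f(u)$ is then generically injective. With probability $1-O(1/p)$, the true $u$ is an isolated solution of $f(u)=P$. By Bézout's theorem there are at most $(\max_jk_j)^{n(T+1)}$ isolated solutions. $\square$

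Combining (4.1) with Theorem 1 also covers partitioning and collusion.

**Corollary 1.** *If $f$ is smooth at infinity and $p$ is large, then $\ell$ differs by at most $(n-m)^2/2$ from*
$$\min\Big\{M(n-m),\ \big((K-m)(M+T-1)-(n-m)(T-t)\big)_+\Big\}.$$

*Proof.* Each of the $n-m$ summands of $\ell$ is 1-Lipschitz in $a_i$. $\square$

### 4.4 An Explicit Bound in High Dimension

**Theorem 3.** *Let all $f_j$ have degree $k$, with $2\le k<p$. Suppose that every nonzero $\mathbb F_p$-linear combination of the $f_j^\infty$ is nonsingular on some $c$-dimensional subspace of $\mathbb F_p^n$. Let $M+T\ge k(M+t)$. Fix the inputs and the $t$ known shares, and assume that they are all regular points. Then $P$ is within*
$$\tfrac12(k-1)^c\,p^{-(c-KD)/2}$$
*of a uniform element of $\mathcal P_{kD}^m$ with the same values at these $M+t$ evaluation points.*

*Proof of Theorem 3.* Let $Z$, of degree $L=M+t$, vanish at these evaluation points. Then $u=u_0+Zr$ with $u_0$ fixed and $r$ uniform in $\mathcal P_{D-L}^n$. The difference $P-f(u_0)$ lies in $Y=Z\mathcal P_{kD-L}^m$. Let $\chi$ be a nonzero linear functional on $Y$.

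Suppose first that $\chi$ vanishes on the multiples of $Z^k$. The degree assumption makes $r$ uniform modulo $Z^{k-1}$. At each root of $Z$, the $i$-th Taylor coefficient of $P$ equals $J$ times that of $u$, plus a function of the lower coefficients. By regularity, $P-f(u_0)$ is uniform in $Y$ modulo $Z^k$. So this Fourier coefficient is zero.

Otherwise, note that the $k$-th powers of elements of $\mathcal P_{D-L}$ span $\mathcal P_{k(D-L)}$, since $p>k$. Hence there is a scalar polynomial $g\in\mathcal P_{D-L}$ such that the numbers $\mu_j=\chi(Z^kg^k\mathbf e_j)$ are not all zero. Replace $r$ by $r+gx$, with $x$ uniform in a $c$-dimensional subspace on which $\sum_j\mu_jf_j^\infty$ is nonsingular. This preserves the distribution. For fixed $r$, the phase has that leading form in $x$. Now (F4) applies, and $|Y|\le p^{KD}$. $\square$

For example, take the squared norm of a Shamir-shared nonzero vector in $\mathbb F_p^d$, with $p$ odd. Then $\Delta(s)\le\frac12p^{T-d/2}$.

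## 5 Application to BREA and ByITFL

The maps in these schemes have special structure, so we analyze them directly. User $i$ shares its quantized update $g_i\in\mathbb F_p^d$ through $u_i\in\mathcal P_T^d$. We take $M=1$ and $t=0$. The privacy goal against the federator in [Thesis] likewise assumes no collusion with users.

### 5.1 BREA

In BREA, the federator decodes all polynomials $\|u_i-u_j\|^2$. It selects a nonempty set $\mathcal S$ based on the distances and then decodes $\sum_{i\in\mathcal S}u_i$. We consider these messages and leave aside the scheme's computational commitments.

**Proposition 1.** *Let $p>N$ be odd. Consider two tuples of updates, each affinely independent over $\mathbb F_p$, with the same squared distances and the same sum over $\mathcal S$. They give identically distributed messages.*

*Proof.* The map $g_i-g_1\mapsto g_i'-g_1'$ is a bijective isometry between two subspaces. By Witt's extension theorem it extends to an orthogonal map $O$ of $\mathbb F_p^d$. Write $u_i=g_i+r_i(z)$, and let $\bar r$ be the average of the $r_i$ over $\mathcal S$. The substitution $r_i'=O(r_i-\bar r)+\bar r$ is a bijection of the randomness. It gives $u_i'-u_j'=O(u_i-u_j)$ and preserves the sum over $\mathcal S$. $\square$

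For affinely independent updates, the missing re-randomization thus reveals nothing beyond that independence itself.

### 5.2 ByITFL

Let $g_0$ be the public update of the federator, and let $h$ be the discriminator polynomial, of degree $k\ge1$. Put $c_i=\langle g_0,u_i\rangle$ and
$$\Sigma_1=\sum_ih(c_i),\qquad\Sigma_2=\sum_ih(c_i)u_i.$$
With every re-randomization removed, the federator sees the polynomials $\|u_i\|^2$, $\lambda\Sigma_1$ and $\lambda\Sigma_2$. Here $\lambda\in\mathcal P_T$ is uniform subject to $\lambda(0)\ne0$.

**Proposition 2.** *Let $p>k+1$ and $N\ge3(k+1)$. Assume that, over $\mathbb F_p$,*

- *$g_0,\dots,g_N$ are linearly independent, $\|g_0\|^2\ne0$ and $\Sigma_1(0)\neq0$;*
- *the numbers $\langle g_0,g_i\rangle$, $1\le i\le N$, are distinct, and none is a root of $h,h',\dots,h^{(k)}$.*

*Then the view can be simulated from the squared norms and $\Sigma_2(0)/\Sigma_1(0)$, up to distance*
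$$\tfrac12k^{N-k}p^{((2k+1)T-N+k)/2}+\frac{3k(k+1)T}{p}+\tfrac12p^{NT-(d-1)/2}.$$

*Proof.* Let $v_i=v_i(0)+zr_i$ be the projection of $u_i$ onto $g_0^\perp$. The $r_i$ are uniform and independent of the $c_i$. We show that $\Sigma_1$, $\Sigma_2$ and the norms are jointly close to uniform, given their constant terms. Each of the first three steps accounts for one term of the bound.

*(Direction $g_0$.)* Let $(\chi_1,\chi_2)$ be a nonzero functional on the non-constant coefficients of $(h(c),c\,h(c))$, where $c\in\mathcal P_T$. The expression $\chi_1(h(c))+\chi_2(c\,h(c))$ is a nonzero polynomial in the coefficients of $c$. This follows from its leading form, since powers span as in Theorem 3.

The expression vanishes on constant $c$, so it has degree at most $k$ in $c(0)$. For all but $k$ users it is therefore non-constant in that user's randomness. By independence and (F4), the corresponding Fourier coefficient of $(\Sigma_1,\langle g_0,\Sigma_2\rangle)$ is at most $(k/\sqrt p)^{N-k}$. There are $p^{(2k+1)T}$ functionals.

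*(Other directions.)* Put $w_i=h(c_i)$, and fix three disjoint groups of $k+1$ users. For a group $\mathcal A$, the equality
$$\sum_{i\in\mathcal A}w_i\mathcal P_{T-1}=\mathcal P_{(k+1)T-1}\tag{5.1}$$
is the non-vanishing of a determinant of degree at most $k(k+1)T$ in the randomness.

This determinant is not identically zero. For $c_i=c_i(0)+y_iz^T$, the equality reduces to $\det\big[h^{(j)}(c_i(0))\,y_i^j\big]\ne0$, and distinct permutations contribute distinct nonzero monomials. So (5.1) holds for all three groups, except with probability at most $3k(k+1)T/p$. Condition on such $c_i$. Then $\sum_iw_ir_i$ is exactly uniform.

*(Norms.)* Condition also on this sum. Then $r$ is uniform on a coset of $\mathcal K\otimes g_0^\perp$, where $\mathcal K=\{a\in\mathcal P_{T-1}^N:\sum_iw_ia_i=0\}$. By (5.1), any value of $a_i$ extends to an element of $\mathcal K$ supported on $\{i\}\cup\mathcal A$, for any of the groups $\mathcal A$ not containing $i$. Up to a constant, a nonzero functional on the non-constant coefficients of the norms has phase
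$$\sum_i\chi_i\big(2z\langle v_i(0),r_i\rangle+z^2\|r_i\|^2\big).$$

Suppose some $\chi_i$ is nonzero on the multiples of $z^2$. Extending through two different groups shows that the bilinear form $\sum_j\chi_j(z^2a_ja_j')$ is nonzero on $\mathcal K$. The quadratic part of the phase then has rank at least $d-1$, and the Gauss sum is at most $p^{-(d-1)/2}$.

Otherwise, the phase is $2\sum_j\mu_j\langle v_j(0),r_j(0)\rangle$ with some $\mu_i\ne0$. Take $a\in\mathcal K$ with $a_i=1$. The $v_j(0)$ are linearly independent, so the phase is non-constant along $a\otimes g_0^\perp$. Its Fourier coefficient is zero. There are $p^{2NT}$ functionals in total.

*(Masking.)* Replace the polynomials by uniform ones with the same constant terms. Scaling $(\Sigma_1,\Sigma_2)$ by a nonzero constant is offset by scaling $\lambda$. The resulting view depends only on the squared norms and the quotient. $\square$

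The experiments of [Thesis] use $N=40$ and $k=3$. For these values, $T=3$, $d\ge300$ and $p\ge2^{70}$, the bound is below $2^{-63}$. With the per-step costs given there, dropping re-randomization lowers the per-user communication from $O(dN^3+N^4)$ to the $O(dN^2)$ spent on verifiable sharing.

## 6 Conclusion

We determined, up to $O(1)$ bits, what polynomial computation on shares of uniform inputs leaks without re-randomization. For Shamir sharing over large fields, a non-colluding federator and maps smooth at infinity, the answer changes sharply when the number of inputs passes the sum of the degrees.

Several questions remain. The constants and the degree $T_0$ in Theorem 2 are not explicit, and we give no efficient algorithm for the recovery in its third part. Section 5 assumes that users follow the protocol. Extending it to users who choose their sharings maliciously is left open.
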